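# DP-MicroAdam Matches the Privacy–Utility Bound of DP-SGD at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MicroAdam passes noisy gradients through top-$k$ selection, a quantized error buffer, and Adam moments computed on a sliding window. Its existing convergence proof treats an AMSGrad surrogate, and at a fixed privacy budget the resulting bound on the squared gradient norm is at least of order $d^2/(kn\varepsilon)$. We analyze the sliding-window update itself. With polynomially many steps $T$ and logarithmically many buffer bits, it attains $\mathcal O\big(\sqrt{(d+\log^2T)\log(1/\delta)}/(n\varepsilon)\big)$, which is the bound of DP-SGD whenever $\log^2T\le d$. The constant is independent of $k$ and of Adam's stability parameter, which may be zero, and the momentum parameters stay fixed. The proof uses a sign symmetry of error feedback under Gaussian noise. We also show that, at a fixed noise level, minibatch sampling can cause an error floor, so the guarantee for the surrogate does not transfer to the algorithm.

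## 1 Introduction

Differentially private (DP) training usually relies on DP-SGD [1], which clips per-example gradients and adds Gaussian noise. Any optimizer can consume these noisy gradients at no further privacy cost. Hudișteanu, Kalinin and Cyffers [2] use this freedom to build DP-MicroAdam, a private version of the memory-efficient optimizer MicroAdam [3]. They report strong accuracy and state an $\mathcal O(1/\sqrt T)$ rate for smooth non-convex losses.

Their theorem leaves two questions open. First, its proof replaces the sliding window by full-history moments and a running maximum of the second moment, which are dense vectors that the algorithm is designed to avoid. Second, its constants grow polynomially with the dimension $d$, the ratio $d/k$ and the inverse stability parameter $1/\epsilon_s$. Once the noise is calibrated to a privacy budget, the bound exceeds that of DP-SGD by a factor of order at least $d^{3/2}/k$.

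We address both questions. (i) We prove a convergence bound for the sliding-window update at every positive noise level, allowing active clipping. When the privacy noise dominates, its $1/\sqrt T$ term is that of uncompressed SGD (Theorem 1). (ii) Under the hypotheses of [2] on the loss and the stochastic gradients, we obtain the privacy–utility bound of DP-SGD for every $k$, every $\epsilon_s\ge0$ and every batch size (Theorem 2 and Corollary 3). (iii) We show that the rate stated in [2] is false for the sliding-window update when the noise level is held fixed (Proposition 4).

## 2 Background

### 2.1 Error Feedback and MicroAdam

Error feedback stores the part of the gradient discarded by a compressor and adds it back later. For SGD, the stored errors telescope [4, 5]. This argument extends to AMSGrad [6], whose preconditioner is monotone and therefore has bounded total variation. The analyses in [2, 3] follow that route.

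A sliding window has no such property. The second moment of a coordinate jumps when the coordinate is selected and returns to zero when it leaves the window. For small $\epsilon_s$, each selected value is essentially divided by its own magnitude, and the errors no longer telescope.

### 2.2 Adam under Privacy Noise

Adam can fail to converge under skewed gradient noise [7]. For dense private Adam, Zhou et al. [8] obtain the DP-SGD rate up to a logarithm, with a step size tied to the stability parameter. Tang et al. [9] observe that privacy noise makes Adam behave like momentum SGD. Compagnoni et al. [10] compare private SGD and private sign descent through stochastic differential equations.

It is also known that symmetric noise helps normalized methods. Bernstein et al. [11] use it for sign descent, Chen et al. [12] and Jin et al. [13] inject noise to reduce the bias of the sign, and Dereich et al. [14] relate symmetry to the convergence of Adam on quadratics. We build on this idea. These works do not treat normalization applied after top-$k$ error feedback, where the values being normalized are dependent across both coordinates and time.

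## 3 The DP-MicroAdam Algorithm

Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, a window length $m\ge1$, a sparsity level $1\le k\le d$ and $\epsilon_s\ge0$. Let $h(\theta,B)$ be the average of the clipped gradients in a batch $B$, and let $Q$ denote quantization followed by dequantization. The batches $B_t$ are i.i.d., $z_t\sim\mathcal N(0,I_d)$, and all sources of randomness are independent. As in the theorem of [2], $\sigma>0$ is the standard deviation of the noise on each coordinate of the averaged gradient. Products and quotients of vectors are coordinate-wise, with $0/0=0$.

**Algorithm 1 (DP-MicroAdam [2]).** Set $r_0=0$. For $t=1,\dots,T$:

1. Compute $h_t=h(\theta_t,B_t)$ and $g_t=h_t+\sigma z_t$.
2. Set $e_t=Q(r_{t-1})$ and $a_t=e_t+g_t$.
3. Select the set $I_t$ of the $k$ largest entries of $|a_t|$, breaking ties by index. Set $s_t=a_t\mathbf 1_{I_t}$ and $r_t=a_t-s_t$.
4. With sums over $0\le j<\min(m,t)$, set
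$$\hat m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_j\beta_1^js_{t-j},\qquad \hat v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_j\beta_2^js_{t-j}^2,\qquad \theta_{t+1}=\theta_t-\eta\frac{\hat m_t}{\epsilon_s+\sqrt{\hat v_t}}.$$

In [2], $Q$ rounds to a uniform grid of $2^b$ points between $\min_ix_i$ and $\max_ix_i$. We call this the *min–max quantizer*.

We call $Q$ *symmetric* if $\mathbb EQ(x)=x$ and $Q(Dx)$ has the law of $DQ(x)$ for every diagonal sign matrix $D$. One example is independent stochastic rounding to a uniform grid of $2^b$ points between $-\|x\|_\infty$ and $\|x\|_\infty$.

## 4 Convergence Guarantees for DP-MicroAdam

All results use the following hypotheses. The proofs are in Appendix A.

**Assumption 1.**

1. (Loss) The function $f$ is $L$-smooth, $f\ge f^*$, and $\|\nabla f\|\le G$.
2. (Gradients) For every $\theta$, $\|h(\theta,B)\|\le G$ and $\mathbb E\|h(\theta,B)-\nabla f(\theta)\|^2\le\sigma_g^2$.
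3. (Quantizer) For every $x$, $\|Q(x)-x\|_\infty\le\omega\|x\|_\infty$.

The quantity $\sigma_g^2$ includes any clipping bias. Both $b$-bit quantizers above satisfy the last condition with $\omega=2/(2^b-1)$.

Write $\Delta=f(\theta_1)-f^*>0$ and $\Lambda=\log(edT)$, and define
$$\Gamma=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2,\qquad S^2=\sigma^2(d+\Lambda^2)+G^2\Big(k+\frac{d\Lambda^2}{k}\Big),\qquad R=\frac{S^2}{k\sigma^2}+\Lambda .$$
Throughout, $c$ and $K$ are a sufficiently small and a sufficiently large positive constant, **depending only on $\beta_1,\beta_2,m$**. We use the step size
$$\eta=\gamma\Big(\epsilon_s+\frac S{\sqrt k}\Big),\qquad \gamma=\min\Big\{\sqrt{\frac{\Delta}{LS^2T}},\ \frac{c}{LR^2(R\Lambda^2+\sqrt k)}\Big\},\tag{1}$$
and abbreviate
$$\mathcal B=S\sqrt{\frac{L\Delta}{T}}+\frac{L\Delta R^2(R\Lambda^2+\sqrt k)+GS\sqrt{d/k}}{T}.$$

**Theorem 1.** *Let Assumption 1 hold with $\omega\le c/R$. Suppose that $Q$ is symmetric and that $h(\cdot,B)$ is $L$-Lipschitz for every $B$. Then Algorithm 1 with step size (1) satisfies*
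$$\Gamma\le K\mathcal B+K\sigma_g^2R\Big(1+\frac{R\Lambda G^2}{\sigma^2}\Big).$$

The Lipschitz condition holds for fixed-size batches of $L$-smooth losses, because clipping is a projection.

If $\Lambda^2\le d$ and $\sigma^2\ge G^2(k/d+\Lambda^2/k)$, then $S\asymp\sigma\sqrt d$ and $R\asymp d/k+\Lambda$. The leading term of $\mathcal B$ is then $\sigma\sqrt{dL\Delta/T}$, as for SGD with the same Gaussian noise, and $\log_2(d/k+\Lambda)+\mathcal O(1)$ bits suffice.

The next result removes the Lipschitz condition on $h$ and the symmetry of $Q$. It also shows that larger privacy noise suppresses the effect of sampling.

**Theorem 2.** *Let Assumption 1 hold with $\omega\le c/R$. Suppose that $\mathbb Eh(\theta,B)=\nabla f(\theta)$ and $\sigma\ge2G$. Then Algorithm 1 with step size (1) satisfies*
$$\Gamma\le K\mathcal B+KG^2T\Big(\frac{\sigma_g^4}{\sigma^4}+dR\omega^2\Big).$$
*The term $dR\omega^2$ can be dropped if $Q$ is symmetric.*

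At a fixed privacy budget, the noise is calibrated as $\sigma=\nu\sqrt T$. For example, consider full batches of $n$ examples clipped at $G$. Composition of Gaussian mechanisms gives $\rho$-zCDP with $\rho=2G^2/(n\nu)^2$, and hence $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [15]. Thus
$$\nu=\frac{4G\sqrt{\log(1/\delta)}}{n\varepsilon}$$
gives $(\varepsilon,\delta)$-DP for $\varepsilon\le2\log(1/\delta)$. With subsampling, any calibration valid for the noisy gradients of DP-SGD applies by post-processing.

**Corollary 3.** *Let Assumption 1 hold with unbiased $h$, and let $\sigma=\nu\sqrt T$. Use either the symmetric $b$-bit quantizer with $b\ge\log_2R+K$, or the min–max quantizer with $b\ge\log_2(TR\sqrt d)+K$. There is a $T_0$, polynomial in $d$, $G/\nu$, $L\Delta/G^2$ and $G^2/(L\Delta)$, such that for every $T\ge T_0$, every $k$ and every $\epsilon_s\ge0$, step size (1) gives*
$$\Gamma\le K\nu\sqrt{L\Delta\,(d+\Lambda^2)}.$$

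**Comparison.** The standard SGD analysis [16] gives $\mathcal O(\nu\sqrt{L\Delta d})$ for DP-SGD with the same noise and large $T$. The bound of [2] contains the term
$$\frac{2C_0(1+C_1)(G+\sqrt d\sigma)^2\sqrt d}{\sqrt{T\epsilon_s}},$$
where $C_0\ge\sqrt{\epsilon_s}$ and, for top-$k$ selection, $1+C_1\ge d/k$. Since $(G+\sqrt d\sigma)^2\ge4G\sqrt d\sigma$, this term is at least $8G\nu d^2/k$ for every choice of $T$ and $\epsilon_s$. Corollary 3 therefore reduces the dimension dependence from $d^2/k$ to $\sqrt d$.

Finally, a residual term as in Theorem 1 is unavoidable.

**Proposition 4.** *For every $L,\sigma>0$ there is an instance with $d=k=1$, $\omega=0$, unbiased $L$-Lipschitz gradients and $\sigma\le\sigma_g\le G\le K\sigma$, with the following property. For all $\epsilon_s\in[0,\sigma]$, $\eta>0$ and $T\ge K$, Algorithm 1 has $\Gamma\ge c\sigma_g^2$.*

This instance meets the hypotheses of [2], so their rate cannot hold for Algorithm 1 at fixed $\sigma$. On this instance, the last term of Theorem 1 is tight up to powers of $\Lambda$.

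## 5 Conclusion

Gaussian privacy noise lets DP-MicroAdam reach the privacy–utility bound of DP-SGD without an AMSGrad correction or a large stability parameter. Sparsity affects the required number of steps and bits, but not the order of the final error.

We have not optimized these requirements. In particular, $T_0$ is large, and our constants do not certify the four-bit setting used in practice. We also do not claim optimality among all private algorithms, since variance-reduced gradient estimators achieve smaller error than DP-SGD [17].

## Appendix A. Theoretical Convergence Results

The proof rests on one observation. Between two selections of a coordinate, its accumulator makes an excursion from zero. Reversing the sign of that excursion changes neither the selected sets nor any second moment. If the gradient coordinate were a constant $\mu$ and the buffer were exact, an emitted value $s$ would be $e^{2\mu s/\sigma^2}$ times as likely as its reversal. Dividing by a function of the magnitudes would then preserve the direction of descent. The lemmas below control the errors in this picture.

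### A.1 Detailed Setup

Sections A.1 and A.2 use the hypotheses of Theorem 1. Let $A\ge2$ be a constant to be fixed later, and put
$$\tau=AS/\sqrt k,\qquad \bar\tau=\tau+3\sigma\sqrt\Lambda .$$
In particular, $G\le\tau/A$ and $\sigma\sqrt{d/k}\le\tau/A$.

In the proofs we replace $\gamma$ by $\eta/(\epsilon_s+\tau)$ and $R$ by $\bar\tau^2/\sigma^2$. Each changes by a factor bounded above and below in terms of $A$, which only affects $c$ and $K$. We have $R\ge\max(d/k,\Lambda)$. The notations $\lesssim$ and $\mathcal O$ hide constants that depend on $\beta_1,\beta_2,m$, but not on $A$ or $c$.

Let $\mathcal F_t$ be generated by $(B_l,e_l,g_l)_{l\le t}$, so that $\theta_{t+1}$ is $\mathcal F_t$-measurable. Define
$$\mu_t=\nabla f(\theta_t),\qquad \xi_t=h_t-\mu_t,\qquad \zeta_t=e_t-r_{t-1},\qquad x_t=\zeta_t+h_t+\sigma z_t .$$
Then $a_t=r_{t-1}+x_t$.

**The stopped run.** Let $\ell=\lceil100R\rceil$ and $H=\ell\lceil3\Lambda\rceil$. Let $\vartheta$ be the first time $t$ at which one of the following holds:

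- $\|r_t\|_\infty>\tau/4$;
- $\|a_t\|_\infty>\bar\tau$;
- $t\ge H$ and some coordinate belongs to none of $I_{t-H+1},\dots,I_t$.

Put $\chi_t=\mathbf 1\{t<\vartheta\}$. We analyze the run in which the $t$-th parameter update is multiplied by $\chi_t$. It agrees with Algorithm 1 through $\theta_\vartheta$.

If $\chi_{t-1}=1$, then $\|e_t+h_t\|_\infty\le(1+\omega)\tau/4+G\le\tau$, and so
$$\|\zeta_t\|_\infty\le\omega\tau,\qquad |a_{t,i}|\le\tau+\sigma|z_{t,i}|.\tag{2}$$

**Size of the updates.** The stopped run satisfies
$$\theta_{t+1}=\theta_t-\gamma\sum_jw_{t,j}s_{t-j},\qquad w_{t,j}=\chi_t\frac{(1-\beta_1)\beta_1^j}{1-\beta_1^t}\,\frac{\epsilon_s+\tau}{\epsilon_s+\sqrt{\hat v_t}},$$
where an entry of $w_{t,j}$ is set to zero if its denominator vanishes. Let $\kappa=((1-\beta_2)\beta_2^m)^{-1/2}$. Since $\sqrt{\hat v_t}\ge|s_{t-j}|/\kappa$,
$$w_{t,j}|s_{t-j}|\le\kappa\chi_t\max(\tau,|s_{t-j}|)\mathbf 1_{I_{t-j}}\le\kappa\bar\tau\chi_t\mathbf 1_{I_{t-j}}.\tag{3}$$
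Put $\lambda=m\kappa L\gamma\bar\tau\sqrt k$. From (2), (3) and $d\sigma^2\le k\tau^2$, we get
$$\mathbb E\|w_{t,j}s_{t-j}\|^2\lesssim k\tau^2,\qquad L\|\theta_{t+1}-\theta_t\|\le\lambda .\tag{4}$$
For small $c$, the step size restriction and $\bar\tau\le4\tau\sqrt\Lambda$ imply
$$\ell^2\lambda\le\bar\tau,\qquad \lambda\le\sigma\sqrt k,\qquad HR^2\lambda^2\le\gamma Lk\tau^2.\tag{5}$$

### A.2 Convergence Proof

We first show that stopping is rare. Bounding the largest residual resembles bounding the backlog in a multi-processor cup game [18]. We give a direct argument that keeps the Gaussian contribution at the scale $\sigma\sqrt{d/k}$.

**Lemma 1.** *For large $A$ and small $c$, $\mathbb P(\vartheta\le T)\le4/T$.*

*Proof.* **A deterministic bound.** Extend $a,r,x,h,z,\zeta$ by zero to times $l\le0$, with $I_l=\{1,\dots,k\}$. A *segment* is a set $\{i\}\times\mathcal K$, where $\mathcal K$ is an interval of times. Its increment is $\sum_{l\in\mathcal K}x_{l,i}$.

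Fix $t$. Let $W_j(x)$ be the largest possible average absolute increment of $k2^j$ disjoint segments within the times $(t-2^{j+1},t]$. This quantity is subadditive in $x$. With $J=\lceil\log_2(d/k)\rceil$, we claim that
$$\|r_t\|_\infty\le2\sum_{j=0}^JW_j(x).\tag{6}$$

Let $y_j$ be the smallest magnitude of an entry selected during $(t-2^j,t]$. Then $\|r_t\|_\infty\le y_0$. If $y_{j+1}<y_j$, there is a time $l_0\in(t-2^{j+1},t-2^j]$ with $\|r_{l_0}\|_\infty\le y_{j+1}$. For each of the $k2^j$ selections $(l,i)$ in $(t-2^j,t]$, let $l'$ be the later of $l_0$ and the previous selection time of $i$. The segments $\{i\}\times(l',l]$ are disjoint. Their increments $a_{l,i}-r_{l',i}$ have magnitude at least $y_j-y_{j+1}$. Hence $y_j-y_{j+1}\le W_j(x)$.

Among the $k2^{J+1}$ selections in $(t-2^{J+1},t]$, at most $d\le k2^J$ are the first of their coordinate in this interval. Every other selected value equals the increment since the previous selection. Hence $y_{J+1}\le W_J(x)$, and (6) follows.

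**The three parts of $x$.** Since $\|h_l\|_1\le\sqrt dG$, we have $W_j(h)\le2\sqrt dG/k$. Therefore $\sum_jW_j(h)\lesssim S/\sqrt k$.

For the Gaussian part, split each segment into dyadic subintervals of the window, using at most two of each length $2^p$. There are $d2^{j+1-p}$ dyadic segments of that length, and their $z$-increments have fourth moment at most $3\cdot4^p$. A family uses at most $k2^{j+1}$ of them. Hölder's inequality gives
$$\mathbb EW_j(z)\le\sum_{p=0}^{j+1}\frac{(k2^{j+1})^{3/4}(3d2^{j+1+p})^{1/4}}{k2^j}\lesssim\Big(\frac{2^jd}{k}\Big)^{1/4}.$$
Moreover, $W_j$ is a maximum of linear forms of norm at most $\sqrt{2/k}$. Gaussian concentration and a union bound show that, with probability at least $1-1/T$, for every $t\le T$,
$$\sigma\sum_jW_j(z)\lesssim\sigma\sqrt{d/k}+\sigma(J+1)\sqrt{\Lambda/k}\lesssim S/\sqrt k .$$
The last step uses $(J+1)^2\Lambda\lesssim\sqrt d\,\Lambda\le d+\Lambda^2$.

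The variables $\chi_{l-1}\zeta_{l,i}$ are martingale differences bounded by $\omega\tau$. By Azuma's inequality, with probability at least $1-1/T$, their sum over every segment $\{i\}\times\mathcal K$ up to time $T$ has magnitude at most $3\omega\tau\sqrt{|\mathcal K|\Lambda}$. For $t\le\min(\vartheta,T)$, this gives
$$\sum_jW_j(\zeta)\lesssim\omega\tau\sqrt{\Lambda d/k}\le\omega R\tau .$$

On these two events, (6) gives $\|r_t\|_\infty\lesssim(1/A+\omega R)\tau$ for $t\le\min(\vartheta,T)$. For large $A$ and small $c$, this excludes the first cause of stopping. With probability at least $1-1/T$, all $|z_{t,i}|$ are at most $3\sqrt\Lambda$, and then (2) excludes the second.

**Unselected coordinates.** Fix $i$ and a block $(t_0,t_0+\ell]$. Let $E$ be the event that $i$ is not selected in the block, $\vartheta\ge t_0+\ell$, and $|a_{t_0+\ell,i}|\le\bar\tau$. On $E$, with sums over the block,
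$$a_{t_0+\ell,i}=\Big[r_{t_0,i}+\sum_lh(\theta_{t_0+1},B_l)_i+\sigma\sum_lz_{l,i}\Big]+\sum_l\big(h_l-h(\theta_{t_0+1},B_l)\big)_i+\sum_l\chi_{l-1}\zeta_{l,i}.$$

Given $\mathcal F_{t_0}$ and the batches, the bracket is Gaussian with variance $\ell\sigma^2$. It lies in $[-3\bar\tau,3\bar\tau]$ with probability at most $6/\sqrt{200\pi}<1/4$. The middle sum has magnitude at most $\ell^2\lambda\le\bar\tau$. By Chebyshev's inequality, the last sum exceeds $\bar\tau$ in magnitude with conditional probability at most $\ell\omega^2\le1/4$. Thus $\mathbb P(E\mid\mathcal F_{t_0})\le1/2$.

Stopping by the third cause alone requires $\lceil3\Lambda\rceil$ consecutive such events for some coordinate and some end time. This has probability at most $dT2^{-3\Lambda}\le1/T$. ∎

For a pair $(t,i)$, let $\rho=\rho(t,i)$ be the last time before $t$ at which $i$ was selected, or $0$ if there is none. Then $r_{\rho,i}=0$, and $t-\rho\le H$ whenever $\chi_t=1$. Define
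$$Y_{t,i}=\sum_{\rho<l\le t}h_{l,i}\,g_{l,i}.$$

Fix $t'\ge t$, and consider paths $(e_l,g_l)_{l\le t'}$. Let $\Omega$ be the set of all paths if $t'=t$, and the set $\{i\in I_t\}$ if $t'>t$. On $\Omega$, define the *flip* $F$ by negating $e_{l,i}$ and $g_{l,i}$ for $\rho<l\le t$.

The flip preserves every $|a_l|$. It therefore preserves $I_l$, $\rho$, $\chi_l$, $\hat v_l$ and $w_{l,j}$, and it is an involution of $\Omega$. The only emitted value it can change is $s_{t,i}$. In particular, it preserves $\theta_1,\dots,\theta_t$.

**Lemma 2.** *Let $X$ be a bounded function of the path that vanishes outside $\Omega$ and satisfies $X\circ F=-X$. Then*
$$\mathbb EX=\mathbb E\Big[X\tanh\frac{Y_{t,i}+P}{\sigma^2}\Big],$$
*where $P$ is a random variable with $\mathbb E[\,|P|\mid\mathcal F_t]\le2(t'-t)\sigma\lambda/\sqrt k$. In particular, $P=0$ when $t'=t$.*

*Proof.* Condition on all batches. Let $\mathbb P_0$ be the path law in which the $g_l$ are independent $\mathcal N(0,\sigma^2I)$ vectors, while $e_l$ is still drawn from $Q(r_{l-1})$.

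On each set $\Omega\cap\{\rho=\rho_0\}$, the flip is a fixed change of signs. For $\rho_0<l\le t$, it negates coordinate $i$ in both $r_{l-1}$ and $e_l$. This includes $l=\rho_0+1$, because $r_{\rho_0,i}=0$. For all other $l\le t'$, it fixes both vectors. This includes $l=t+1$ when $t'>t$, because then $r_{t,i}=0$. By symmetry of $Q$ and of the Gaussian law, every transition kernel is preserved. Hence $F$ preserves $\mathbb P_0$ on $\Omega$.

The actual law has the following density with respect to $\mathbb P_0$:
$$D=\exp\Big(\sigma^{-2}\sum_{l\le t'}\big(\langle h_l,g_l\rangle-\tfrac12\|h_l\|^2\big)\Big).$$
Write $D'=D\circ F$. Since $X(D-D')/(D+D')$ is invariant under $F$,
$$\mathbb E_0[XD]=\mathbb E_0\Big[X\frac{D-D'}2\Big]=\mathbb E_0\Big[XD\frac{D-D'}{D+D'}\Big]=\mathbb E_0\Big[XD\tanh\Big(\frac12\log\frac D{D'}\Big)\Big].$$
Let $\phi_l=h_l-h_l\circ F$ on $\Omega$, and $\phi_l=0$ elsewhere. Direct substitution gives, on $\Omega$,
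$$\frac{\sigma^2}2\log\frac D{D'}=Y_{t,i}+P,\qquad P=\sum_{t<l\le t'}\Big(\frac\sigma2\langle\phi_l,z_l\rangle+\frac14\|\phi_l\|^2\Big).$$

By (3), changing the sign of $s_{t,i}$ moves any later iterate by at most $2m\kappa\gamma\bar\tau$. Thus $\|\phi_l\|\le2\lambda/\sqrt k$. For $l>t$, the vector $\phi_l$ is determined by $\mathcal F_{l-1}$ and $B_l$, which are independent of $z_l$. Each summand of $P$ therefore has conditional absolute mean at most $\sigma\lambda/\sqrt k+\lambda^2/k$. The claim follows from (5). ∎

We next compare $Y_t$ with $\mu_ta_t$. Let $N_t=Y_t-\mu_ta_t$, and define
$$\mathcal G=\frac1T\sum_{t=1}^T\mathbb E\chi_{t-1}\|\mu_t\|^2,\qquad \mathcal V=R\sigma_g^2\Big(1+\frac{HG^2}{\sigma^2}\Big)+\omega^2R^2\mathcal G+HR^2\lambda^2 .$$

**Lemma 3.** *We have*
$$\frac{\bar\tau^2}{\sigma^4T}\sum_{t=1}^T\mathbb E\chi_t\|N_t\mathbf 1_{I_t}\|^2\lesssim\mathcal V,\qquad \frac{\bar\tau^2}{\sigma^4T}\sum_{t=1}^T\mathbb E\chi_t\|N_t\|^2\lesssim H\mathcal V .$$

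*Proof.* With $\mu_0=\mu_1$, the identity $g_l=a_l-r_{l-1}-\zeta_l$ gives
$$h_lg_l=(\mu_la_l-\mu_{l-1}r_{l-1})+\xi_lg_l-\mu_l\zeta_l-(\mu_l-\mu_{l-1})r_{l-1}.$$
In coordinate $i$, the first term telescopes over $(\rho,t]$ to $\mu_{t,i}a_{t,i}$. When $\chi_t=1$, it follows that $N_{t,i}=\sum_{\rho<l\le t}(n'_{l,i}+n''_{l,i})$, where
$$n'_l=\chi_{l-1}(\sigma\xi_lz_l-\mu_l\zeta_l),\qquad n''_l=\chi_{l-1}\big(\xi_lh_l-(\mu_l-\mu_{l-1})r_{l-1}\big).$$
We have $\mathbb E[n'_l\mid\mathcal F_{l-1}]=0$, even if $h$ is biased. Also,
$$\mathbb E\|n'_l\|^2\lesssim\sigma^2\sigma_g^2+\omega^2\tau^2\,\mathbb E\chi_{l-1}\|\mu_l\|^2,\qquad \mathbb E\|n''_l\|^2\lesssim G^2\sigma_g^2+\lambda^2\tau^2.\tag{7}$$

Put $M_{t,i}=\sum_{\rho<l\le t}n'_{l,i}$ and $M_0=0$. Then $M_t=M_{t-1}(1-\mathbf 1_{I_{t-1}})+n'_t$, so
$$\mathbb E\|M_t\|^2=\mathbb E\|M_{t-1}\|^2-\mathbb E\|M_{t-1}\mathbf 1_{I_{t-1}}\|^2+\mathbb E\|n'_t\|^2 .$$
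Summing gives $\sum_t\mathbb E\|M_t\mathbf 1_{I_t}\|^2\le\sum_l\mathbb E\|n'_l\|^2$.

When $\chi_t=1$, $M_{t,i}$ is a difference of two partial sums of $n'_{l,i}$ started at time $\max(t-H,0)$. Doob's inequality therefore gives $\sum_t\mathbb E\chi_t\|M_t\|^2\le16H\sum_l\mathbb E\|n'_l\|^2$.

For the other part, when $\chi_t=1$, Cauchy–Schwarz gives
$$\Big(\sum_{\rho<l\le t}n''_{l,i}\Big)^2\le H\sum_{\rho<l\le t}(n''_{l,i})^2.$$
Each pair $(l,i)$ occurs in at most $H$ of these sums, and in at most one with $i\in I_t$. Combining these estimates with (7) and $\bar\tau^2=R\sigma^2$ proves both claims. ∎

The next lemma shows that the emitted values carry the gradient. Define
$$\mathcal S=\frac1T\sum_{t=1}^T\mathbb E\chi_t\langle\mu_t,s_t\rangle .$$

**Lemma 4.** $\ \mathcal S\ge\mathcal G/2-\mathcal O\big(\sqrt{\mathcal G\mathcal V}+\mathcal V+G\tau\sqrt d/T\big)$.

*Proof.* Let $t_*=\min(T,\vartheta-1)$. Since $s_t=x_t+r_{t-1}-r_t$, summation by parts gives
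$$\sum_t\chi_t\langle\mu_t,s_t\rangle=\underbrace{\sum_t\chi_t\langle\mu_t,x_t\rangle}_{\mathrm I}+\underbrace{\sum_t\chi_t\langle\mu_{t+1}-\mu_t,r_t\rangle}_{\mathrm{II}}-\langle\mu_{t_*+1},r_{t_*}\rangle .$$
The last term has magnitude at most $G\tau\sqrt d$.

**Bounding term I.** Replacing $\chi_t$ by $\chi_{t-1}$ adds only the term $t=\vartheta$. By Cauchy–Schwarz, Lemma 1 and (2), its expected magnitude is at most
$$\mathbb P(\vartheta\le T)^{1/2}\Big(\sum_t\mathbb E\chi_{t-1}\langle\mu_t,x_t\rangle^2\Big)^{1/2}\lesssim G\tau\sqrt d .$$
After this replacement,
$$\mathbb E\chi_{t-1}\langle\mu_t,x_t\rangle=\mathbb E\chi_{t-1}\langle\mu_t,\mu_t+\xi_t\rangle\ge\tfrac12\mathbb E\chi_{t-1}\|\mu_t\|^2-\tfrac12\sigma_g^2,$$
and $\sigma_g^2\le\mathcal V$.

**Bounding term II.** Take $t'=t$ and $X=\chi_t(\mu_{t+1,i}-\mu_{t,i})r_{t,i}$. If $i\in I_t$, then $X=0$. Otherwise the flip negates $r_{t,i}$ and preserves $\theta_{t+1}$. Lemma 2 thus gives $|\mathbb EX|\le\mathbb E|XY_{t,i}|/\sigma^2$. Summing over $i$ and $t$, and using Lemma 3,
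$$\frac{|\mathbb E\,\mathrm{II}|}T\le\frac{\lambda\bar\tau}{\sigma^2T}\sum_t\mathbb E\chi_t\big(\bar\tau\|\mu_t\|+\|N_t\|\big)\lesssim\lambda R\sqrt{\mathcal G}+\lambda\sqrt{H\mathcal V}\le\sqrt{\mathcal G\mathcal V}+\mathcal V .\qquad∎$$

It remains to show that Adam's normalization keeps a constant fraction of this signal.

**Lemma 5.** *With $c_0=(1-\beta_1)/2$,*
$$\frac1T\sum_{t,j}\mathbb E\langle\mu_t,w_{t,j}s_{t-j}\rangle\ge c_0\mathcal S-\mathcal O\big(\sqrt{\mathcal G\mathcal V}+\mathcal V+\mathcal G/A^2+\gamma Lk\tau^2\big).$$

*Proof.* By smoothness, (4) and Cauchy–Schwarz, replacing $\mu_t$ by $\mu_{t-j}$ changes the left side by $\mathcal O(\gamma Lk\tau^2)$. After reindexing, its summands are $\mathbb E[w_{t+j,j,i}\,\mu_{t,i}s_{t,i}]$ with $j<m$ and $t+j\le T$.

Let $\psi_{t,i}=\mathbf 1\{\hat v_{t,i}>4\tau^2\}$, and define $\tilde w$ by
$$w_{t+j,j,i}=\tilde w+\mathbf 1\{j=0\}\,c_0(\chi_t-\chi_t\psi_{t,i}).$$
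The term $c_0\chi_t$ contributes $c_0\mathcal S$. We bound the other two contributions.

**The term with $\tilde w$.** If $\chi_t=1$, $\psi_{t,i}=0$ and $s_{t,i}\ne0$, then $w_{t,0,i}\ge c_0$. Hence $0\le\tilde w\le w_{t+j,j,i}$ whenever $s_{t,i}\neq0$. Moreover, $\tilde w$ is invariant under the flip.

Apply Lemma 2 with $t'=t+j$ to $X=\tilde w\mu_{t,i}s_{t,i}$. On $\{i\in I_t\}$ we have $Y_{t,i}=\mu_{t,i}s_{t,i}+N_{t,i}$. Since $u\tanh u\ge0$ and $\tanh$ is $1$-Lipschitz, (3) gives
$$\mathbb EX\ge-\frac{\kappa\bar\tau}{\sigma^2}\,\mathbb E\big[\chi_t\mathbf 1\{i\in I_t\}\,|\mu_{t,i}|\,(|N_{t,i}|+|P|)\big].$$
Sum over $i$ and $j$, and average over $t$. By Lemma 3, the part with $N$ is $\mathcal O(\sqrt{\mathcal G\mathcal V})$. By Lemma 2 and $\sum_{i\in I_t}|\mu_{t,i}|\le\sqrt k\|\mu_t\|$, the part with $P$ is $\mathcal O(\lambda\sqrt{R\mathcal G})$, which is also $\mathcal O(\sqrt{\mathcal G\mathcal V})$.

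**The term with $\psi$.** Lemma 2 with $t'=t$ gives
$$\mathbb E[\chi_t\psi_{t,i}\mu_{t,i}s_{t,i}]\le\frac1{\sigma^2}\mathbb E[\chi_t\psi_{t,i}\mu_{t,i}^2s_{t,i}^2]+\frac{\bar\tau}{\sigma^2}\mathbb E\big[\chi_t\mathbf 1\{i\in I_t\}|\mu_{t,i}N_{t,i}|\big].$$
The second term again contributes $\mathcal O(\sqrt{\mathcal G\mathcal V})$.

For the first, let $l=\max(1,t-m+1)$ and $Z_{t,i}=\max_{l\le p\le t}|z_{p,i}|$. The weights defining $\hat v_t$ sum to at most one. By (2), $\chi_t\psi_{t,i}=1$ therefore forces $Z_{t,i}>\tau/\sigma\ge A$ and $|s_{t,i}|\le2\sigma Z_{t,i}$. Hence
$$\chi_t\psi_{t,i}s_{t,i}^2/\sigma^2\le4\chi_{l-1}Z_{t,i}^4/A^2 .$$
The vector $Z_t$ is independent of $\mathcal F_{l-1}$, which determines $\mu_l$. Also $\|\mu_t-\mu_l\|\le m\lambda$, $\mathbb EZ_{t,i}^4\lesssim1$ and $\mathbb E\|Z_t\|_\infty^4\lesssim\Lambda^2$. Therefore
$$\sum_i\mathbb E\chi_{l-1}\mu_{t,i}^2Z_{t,i}^4\lesssim\mathbb E\chi_{l-1}\|\mu_l\|^2+\lambda^2\Lambda^2 .$$
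Each $l$ arises from at most $m$ values of $t$, and $\lambda^2\Lambda^2\le\mathcal V$. The total contribution is $\mathcal O(\mathcal G/A^2+\mathcal V)$. ∎

**Proof of Theorem 1.** Sum the smoothness inequality along the stopped run and use (4). This gives
$$\frac1T\sum_{t,j}\mathbb E\langle\mu_t,w_{t,j}s_{t-j}\rangle\le\frac\Delta{\gamma T}+\mathcal O(\gamma Lk\tau^2).$$
Lemmas 4 and 5 then yield
$$\mathcal G\lesssim\frac\Delta{\gamma T}+\gamma Lk\tau^2+\frac{G\tau\sqrt d}T+\sqrt{\mathcal G\mathcal V}+\mathcal V+\frac{\mathcal G}{A^2}.$$

Fix $A$ large enough for Lemma 1 and to absorb the last term. Young's inequality removes $\sqrt{\mathcal G\mathcal V}$. Then take $c$ small enough for (5), for Lemma 1, and to absorb the part $\omega^2R^2\mathcal G$ of $\mathcal V$. Using the last inequality in (5), we obtain
$$\mathcal G\lesssim\frac\Delta{\gamma T}+\gamma Lk\tau^2+\frac{G\tau\sqrt d}T+R\sigma_g^2\Big(1+\frac{HG^2}{\sigma^2}\Big).\tag{8}$$

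The stopped and original runs agree unless $\vartheta\le T$, so $\Gamma\le\mathcal G+4G^2/T$. Substituting (1), $k\tau^2=A^2S^2$ and $H\lesssim R\Lambda$, and using $G\le S$, proves the theorem. ∎

### A.3 Privacy–Utility Guarantee

**Proof of Theorem 2.** We compare the stopped run with a reference stopped run that uses $h(\theta,B)=\nabla f(\theta)$ and the identity quantizer. All other parameters are the same. The reference run satisfies the hypotheses of Theorem 1 with $\sigma_g=0$.

Let $\Phi=(G^2T)^{-1}\sum_t\|\mu_t\|^2$ if $\vartheta>T$, and $\Phi=1$ otherwise. In both runs, $\Phi\in[0,1]$ is the same function of $(a_t)_{t\le\min(\vartheta,T)}$. We have $\Gamma\le G^2\mathbb E\Phi$. By (8) and Lemma 1, $G^2\mathbb E_{\rm ref}\Phi\le K\mathcal B$.

Let $\mathrm{KL}$ be the relative entropy of the actual law of this sequence with respect to its reference law. The Donsker–Varadhan inequality gives
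$$\mathbb E\Phi\le\mathrm{KL}+\log\mathbb E_{\rm ref}e^\Phi\le\mathrm{KL}+2\,\mathbb E_{\rm ref}\Phi .\tag{9}$$

Given $a_1,\dots,a_{t-1}$, the vector $a_t-r_{t-1}-\mu_t$ equals $\zeta_t+\xi_t+\sigma z_t$ in the actual run, with three independent summands. In the reference run it has law $\mathcal N_\sigma=\mathcal N(0,\sigma^2I)$. Shifting a centered vector by a constant $\zeta$ adds exactly $\|\zeta\|^2/(2\sigma^2)$ to its relative entropy with respect to $\mathcal N_\sigma$. By convexity and (2), the conditional relative entropy at a step $t\le\vartheta$ is thus at most
$$dR\omega^2/2+\mathrm{KL}(\xi_t+\sigma z_t\,\|\,\mathcal N_\sigma).$$

Let $\xi_t'$ be a conditionally independent copy of $\xi_t$. Ingster's formula for the $\chi^2$-divergence of a Gaussian mixture gives
$$\mathrm{KL}(\xi_t+\sigma z_t\,\|\,\mathcal N_\sigma)\le\mathbb Ee^{\langle\xi_t,\xi'_t\rangle/\sigma^2}-1\le\sigma_g^4/\sigma^4 .$$
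Here we used $\mathbb E\xi_t=0$, $|\langle\xi_t,\xi_t'\rangle|\le4G^2\le\sigma^2$, and $e^u\le1+u+u^2$ for $|u|\le1$. The chain rule and (9) prove the first claim.

If $Q$ is symmetric, keep $Q$ in the reference run and compare the laws of $(e_t,g_t)_t$ instead. The transition kernels of $e_t$ then coincide, so only the term $\sigma_g^4/\sigma^4$ remains. ∎

**Proof of Corollary 3.** Since $h$ is unbiased and bounded, we may take $\sigma_g\le G$. Once $T\ge4G^2\Lambda^2/\nu^2$, we have
$$\sigma\ge2G\Lambda,\qquad S^2\le2\sigma^2(d+\Lambda^2),\qquad R\le K(d/k+\Lambda^2).$$
The conditions on $b$ ensure $\omega\le c/R$. For the min–max quantizer they also ensure $dR\omega^2\le T^{-2}$. Theorem 2 now bounds $\Gamma$ by a constant times
$$\nu\sqrt{L\Delta(d+\Lambda^2)}+\frac{G\nu\sqrt{(d+\Lambda^2)d/k}}{\sqrt T}+\frac{L\Delta R^2(R\Lambda^2+\sqrt k)+G^6/\nu^4+G^2}{T}.$$
The ratio of the last two terms to the first is at most $\Lambda^8/\sqrt T$ times a polynomial in $d$, $G/\nu$ and $(L\Delta/G^2)^{\pm1}$. It is therefore at most one for all $T\ge T_0$, with $T_0$ as claimed. ∎

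### A.4 The Error Floor

**Proof of Proposition 4.** We use rare large gradients, following Reddi et al. [7]. Let
$$f'(\theta)=\max\{-\sigma,\min\{L\theta,\sigma\}\},\qquad \theta_1=\sigma/L,\qquad h=f'+\xi .$$
Here $\xi=-\sigma$ with probability $1-p$, and $\xi=\sigma(1-p)/p$ with probability $p$, for a constant $p\le1/2$ chosen below. Then $h$ is unbiased, and we may take $G=\sigma/p$ and $\sigma_g^2=\sigma^2(1-p)/p$.

Since $d=k=1$, the buffer is zero and $s_t=g_t$. The direction $u_t=\hat m_t/(\epsilon_s+\sqrt{\hat v_t})$ is a function of the last $\min(m,t)$ gradients, and $|u_t|\le U:=m\kappa$.

First evaluate this function on independent $\mathcal N(-\sigma,\sigma^2)$ inputs $\bar g_0,\dots,\bar g_{m-1}$, with $\bar g_0$ the most recent. Given the magnitudes, the sign of $\bar g_j$ has mean $-\tanh(|\bar g_j|/\sigma)$. Every summand of the direction thus has nonpositive mean. Keeping only $j=0$, its mean is at most
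$$-(1-\beta_1)\,\mathbb E\frac{|\bar g_0|\tanh(|\bar g_0|/\sigma)}{\sigma+\max_{j<m}|\bar g_j|}=:-4c_1 .$$
The constant $c_1\in(0,1/4]$ depends only on $\beta_1$ and $m$.

Choose $p=c_1/(2mU)$. Replacing the inputs by independent copies of $\xi+\sigma z$ changes their law by at most $mp$ in total variation. The mean is then at most $-3c_1$.

The actual inputs also include the predictable shifts $f'(\theta_{t-j})$. Conditioning on the $\xi$'s and using the chain rule, their relative entropy with respect to these independent copies is at most $\sum_j\mathbb Ef'(\theta_{t-j})^2/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
$$\frac1T\sum_t\mathbb Eu_t\le-3c_1+U\sqrt{m\Gamma}/\sigma .$$

Suppose that $\Gamma\le c_1^2\sigma^2/(mU^2)$. Then $\mathbb E[\theta_{T+1}-\theta_1]\ge2c_1\eta T$. Since $\theta_{T+1}-\theta_1\le U\eta T$, the event $\{\theta_{T+1}-\theta_1\ge c_1\eta T\}$ has probability at least $c_1/U$. On this event, $\theta_t\ge\theta_1$, and hence $f'(\theta_t)=\sigma$, for the last $\lfloor c_1T/U\rfloor$ indices $t\le T$. For $T\ge U/c_1$, this gives $\Gamma\ge c_1^2\sigma^2/(2U^2)$.

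In either case $\Gamma\ge c_1^2\sigma^2/(2mU^2)$. Since $\sigma^2\ge p\sigma_g^2$, the claim follows. ∎
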